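# Self-consistent weights for expected *F* measure maximization: a cube-root threshold and a counting law

Claude

*Autonomous unpublished manuscript*

**Abstract** The expected $F_\beta$ measure of a logistic model can be increased by weighted maximum likelihood, with weights recomputed from the current fit. We ask how many weight vectors reproduce themselves under this rule, and where their models lie. With an intercept, none of them gives a global maximum, and for a regular population none exists above a fixed performance level. We show that a sample of size $m$ in dimension $d$ creates them according to an exact law. The first ones, and also the first local maxima, appear at parameter norm of order $m^{1/3}$. For $m^{1/3}\ll R\le m^{1-\alpha}$, their number up to norm $R$ is asymptotic to an explicit constant times $(R^3/m)^{d/2}$. The adaptive weights algorithm nevertheless comes within $O_P(m^{-2/3})$ of the global supremum.

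## 1 Introduction and related work

A classifier that will be judged by its $F$ measure can also be trained on it. For logistic models, Jansche (2005) replaced the counts in $F_\beta$ by their expectations and obtained a smooth objective, the expected $F_\beta$ measure. Dimitroff et al. (2015) showed that a maximizer of this objective is a weighted maximum likelihood estimator. Their formula gives the weights in terms of the maximizer itself, and their algorithm iterates that formula.

This raises the question of what the solutions of the formula are. Call a weight vector *self-consistent* if the model fitted with it returns the same weights. Do such vectors exist, how many are there, and where are their models?

We answer this for samples from a regular population, among models above a fixed performance level. There the self-consistent weights are produced entirely by sampling noise. They begin at parameter norm of order $m^{1/3}$ and then multiply according to a power law, whose constant we identify. We also show that they cost the algorithm at most $O_P(m^{-2/3})$, and that they trap it with probability bounded away from zero.

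Section 2 introduces the weights and Sect. 3 the population assumptions. The main result is stated in Sect. 4 and proved in Sects. 5 and 6. Section 7 treats the algorithm, and Sects. 8 and 9 discuss limitations and open questions.

**Related work** Much of the theory of $F$ measure optimization proceeds through cost-sensitive problems or surrogate losses (Parambath et al. 2015; Mao et al. 2025). Our subject is the landscape of the original smooth objective.

Auer et al. (1996) construct worst-case data on which a single neuron has exponentially many local minima. For random data the closest result is that of Mei et al. (2018). On a bounded ball they match the stationary points of an empirical risk with those of a nondegenerate population risk, using a uniform gradient error of order $\sqrt{\log m/m}$. Here the population gradient can be as small as $\|\lambda\|^{-3}$. Such a bound therefore excludes stationary points only up to norm about $m^{1/6}$, and it cannot show that any exist. Diakonikolas et al. (2020) show, under Massart noise and at a prescribed norm, that stationary points of a sigmoid loss are close to the target.

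Kim and Pollard (1990) established the rate $m^{-1/3}$ for the global maximizer of an unsmoothed classification score, and we use one of their lemmas. Horowitz (1992) and Jun et al. (2009) obtain other rates with a smoothing parameter chosen by the user. In our problem the smoothing parameter is $1/\|\lambda\|$, and the objective must be stationary in it too. Counting critical points through a Gaussian approximation and Rice's formula is an idea we take from work on the modes of kernel density estimates (Konakov and Mammen 1997). We are not aware of an earlier threshold or count for the present problem.

## 2 The expected F-measure and its weights

The training examples are $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$, $i\le m$, and $P_m$ denotes their average. Put $\bar x=(1,x)$ and $\sigma(r)=1/(1+e^{-r})$. The model is $q_\lambda(x)=\sigma(\lambda\cdot\bar x)$ with $\lambda\in\mathbb R^{d+1}$. Fix $\beta\in(0,1)$. A rule that accepts $x$ with probability $q(x)$ has

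$$F_m(q)=\frac{P_m[yq]}{D_m},\qquad D_m=\beta P_mq+(1-\beta)P_my .$$

The expected $F_\beta$ measure is $\tilde F_m(\lambda)=F_m(q_\lambda)$, and

$$\nabla\tilde F_m=D_m^{-1}P_m\big[(y-\beta\tilde F_m)\nabla q_\lambda\big].\tag{1}$$

The weights of Dimitroff et al. are

$$w_i(\lambda)=\frac{1-\beta\tilde F_m(\lambda)}{\beta\tilde F_m(\lambda)}\,q_\lambda(x_i)\ \text{ if }y_i=1,\qquad w_i(\lambda)=1-q_\lambda(x_i)\ \text{ if }y_i=0 .$$

With these weights held fixed, the averaged weighted log-likelihood is concave, and its gradient at $\lambda$ is $D_m(\beta\tilde F_m)^{-1}\nabla\tilde F_m$. So when the $\bar x_i$ span $\mathbb R^{d+1}$, self-consistent weight vectors correspond bijectively to stationary points of $\tilde F_m$.

The obvious candidate for a stationary point is missing, for an elementary reason. Throughout, $L$ is a standard logistic random variable.

**Proposition 1** *If some $y_i=1$, then $\tilde F_m$ has no maximizer. Its supremum is the largest value of $F_m$ on a half-space.*

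*Proof* We have $q_\lambda(x)=\Pr(\lambda\cdot\bar x+L>0)$. The numerator and the positive denominator of $F_m$ are affine in $q$. Hence $\tilde F_m(\lambda)>0$ is a weighted average of the values of the shifted rules $1\{\lambda\cdot\bar x+L>0\}$. With positive probability the shifted rule accepts no example and has value 0, so some other shift is strictly better than $\lambda$. Conversely, every labelling of the sample by a half-space is a limit of logistic rules. □

## 3 The population landscape

From now on $d$ is fixed and the examples are i.i.d. with law $P$. Omitting the index $m$ gives population quantities. For $a=(b,\theta)$ with $\theta\ne0$, and $h\in\mathbb R$, put

$$q_{a,h}(x)=\Pr(a\cdot\bar x+hL>0),\qquad \Psi(a,h)=F(q_{a,h}),$$

and define $\Psi_m$ likewise. Thus $\Psi(a,h)=\tilde F(a/h)$ for $h>0$, while $h=0$ gives a half-space. Positive multiples of $(a,h)$ give the same rule, and in global statements we take $\|a\|=1$. We assume:

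- **(A1)** $P(y=j,\,x\in dx)=f_j(x)\,dx$, where $f_0,f_1$ are nonzero Schwartz functions.
- **(A2)** $\Psi(\cdot,0)$ has a unique maximizer $a^*=(b^*,\theta^*)$ on the sphere, with nondegenerate Hessian. Its value $F^*$ exceeds the value $F(1)$ of accepting everything.

The logistic model need not be correct. Write $q^*=q_{a^*,0}$, let $D^*$ be its denominator, and set $\tau=\beta F^*$.

We identify $a^{*\perp}$ isometrically with $\mathbb R^d$ and write $\xi$ for the projection of $\bar x$ on it. Near the optimum we use the coordinates $v=(t,h)$ given by

$$\lambda=(a^*+t)/h,\qquad t\perp a^* .$$

Let $H=-D^*\nabla_t^2\Psi(0)$, which is positive definite.

**Lemma 1** *The function $\Psi$ is smooth and even in $h$, and $(a^*,0)$ is its unique maximizer. For $c>F(1)$ the set $\{\Psi\ge c\}$ is compact. For some $\kappa>0$,*

$$D^*\nabla\Psi(v)=-(Ht,\kappa h)+O(|v|^2).\tag{2}$$

*Moreover, $f_0$ is positive somewhere on the hyperplane $\Pi=\{x:a^*\cdot\bar x=0\}$.*

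*Proof* The integral of a Schwartz function over $\{a\cdot\bar x>0\}$ is smooth in $a$. Its derivatives are bounded uniformly in $b$, locally in $\theta\neq0$. Averaging over the intercept $b+hL$ gives smoothness, and symmetry of $L$ gives evenness. For $h\ne0$, $\Psi(a,h)$ is an average over a continuum of half-spaces, so it is below $F^*$.

If $(a,h)$ leaves every compact set, then $\theta/|(b,h)|\to0$. Along a subsequence the rule tends to a constant, whose value is at most $F(1)$. This proves compactness.

The function $S=P[(y-\tau)q_{a,h}]-(1-\beta)F^*Py$ equals $D(\Psi-F^*)$. It satisfies $S(a,h)=E\,S(a+hLe_0,0)$, where $e_0$ is the intercept direction. Hence at the optimum

$$\kappa=-\partial_h^2S=-E[L^2]\,\partial_b^2S .$$

This is positive because $e_0$ is not parallel to $a^*$. The mixed derivatives vanish by evenness, which gives (2).

Finally, $\partial_bS=0$ says that $(1-\tau)f_1-\tau f_0$ has zero integral over $\Pi$. If $f_0$ vanished on $\Pi$, so would $f_1$. Both are nonnegative, so their gradients would vanish there too, giving $\partial_b^2S=0$, a contradiction. □

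Call $c\in(F(1),F^*)$ *admissible* if the optimum is the only critical point of $\Psi$ in $\{\Psi\ge c\}$. By Lemma 1, all $c$ close to $F^*$ are admissible, and an admissible level stays admissible when lowered slightly. Above such a level $\tilde F$ has no stationary point.

As an example, take two Gaussian classes with different means and a common covariance, as in synthetic data A of Dimitroff et al. Put $\eta(x)=P(y=1\mid x)$. The unique optimal rule is the half-space $\{\eta>\tau\}$, and $H$ is an integral of $\xi\xi^\top$ against a positive density on $\Pi$. So (A2) holds.

In this example every $c\in(F(1),F^*)$ is admissible. At a point of value $F'>0$, perturb $a$ by an affine function with the sign of $\eta-\beta F'$. This increases $\Psi$ to first order, unless $h=0$ and the boundary is $\{\eta=\beta F'\}$. In that case the rule extremizes $P[(y-\beta F')q]$ over all rules, hence extremizes $F$, and so it is $q^*$.

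## 4 Where the self-consistent weights are

Give $\Pi$ the density $\big((1-\tau)^2f_1+\tau^2f_0\big)/|\theta^*|$, and let $\omega$ be the image of this measure under $x\mapsto\xi$. By Lemma 1, $\int\xi\xi^\top d\omega$ is positive definite. Let $W$ be Gaussian white noise with intensity $dr\,\omega(d\xi)$. For $z=(u,k)\in\mathbb R^d\times(0,\infty)$ define the smooth random field

$$\Gamma(z)=(\Gamma_u,\Gamma_k)=\int\nabla_z\,\sigma\Big(\frac{r+u\cdot\xi}{k}\Big)\,W(dr,d\xi).\tag{3}$$

Evaluate it at $z=(0,1)$, let $p_0$ be the density of $\Gamma_k$ at zero, and put

$$A^{\rm all}=p_0\,E\big[\,|\det\nabla\Gamma|\ \big|\ \Gamma_k=0\big],\qquad A^{\max}=p_0\,E\big[\,|\det\nabla\Gamma|\,1\{\nabla\Gamma\prec0\}\ \big|\ \Gamma_k=0\big].$$

Fix an admissible $c$. Let $N^{\rm all}(R)$ be the number of stationary points of $\tilde F_m$ with $\|\lambda\|\le R$ and $\tilde F_m(\lambda)\ge c$. Let $N^{\max}(R)$ be the number of local maxima among them.

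**Proposition 2** *Assume (A1) and (A2), and let $R$ depend on $m$.*

*(i) If $R=o(m^{1/3})$, then $N^{\rm all}(R)=0$ with probability tending to one.*

*(ii) If $R/m^{1/3}\to\infty$ and $R\le m^{1-\alpha}$ for some $\alpha>0$, then for $\bullet\in\{{\rm all},\max\}$,*

$$\frac{N^\bullet(R)}{(R^3/m)^{d/2}}\ \longrightarrow\ \frac{2A^\bullet}{3d\,\det H}\quad\text{in probability.}$$

*Both limits are finite and strictly positive.*

Since the sequence $R$ is arbitrary, we obtain the following.

**Corollary 1** *Above level $c$, the least norm of a stationary point and the least norm of a local maximum are both of exact order $m^{1/3}$ in probability.*

The *idea of the proof* is a comparison of two gradients. A model of norm $1/h$ responds to the roughly $mh$ examples within distance $h$ of its boundary. They add noise of size $(mh)^{-1/2}$ to $\nabla\Psi$, with correlation length $h$. By (2) the population gradient has size $|t|+h$.

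The noise can cancel it only if $h\lesssim m^{-1/3}$ and $|t|\lesssim(mh)^{-1/2}$. This region contains about $(mh^3)^{-d/2}$ cells of side $h$. We show that these cells are asymptotically pairwise independent and that each contributes a uniformly integrable number of zeros.

## 5 The sample gradient near the optimum

Below, $C$ and $c_1$ are positive constants that may change from line to line. They do not depend on $m$ or on the location considered.

Given $t_0$ and a scale $s$, write $v=(t_0+su,\,sk)$ and $z=(u,k)$. The corresponding rule is

$$q_z=\sigma(\ell),\qquad \ell=(r+u\cdot\xi)/k,\qquad r=(a^*+t_0)\cdot\bar x/s .$$

For $j=0,1$, with $y^0=1$, put

$$G^j(z)=\sqrt{m/s}\,(P_m-P)[y^j\nabla_zq_z],\qquad \Gamma_m=G^1-\tau G^0,\qquad V(z)=\sqrt{ms}\,D^*\nabla\Psi_m(v).$$

The stationary points are the zeros of $V$.

**Lemma 2** *Let $z$ range over a compact box in $\mathbb R^d\times(0,\infty)$.*

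*(a) For small $|t_0|$ and $s$ with $ms\ge1$, every moment of every $C^n$ norm of $G^j$ is bounded, uniformly in $m,t_0,s$.*

*(b) If $t_0\to0$, $s\to0$ and $ms\to\infty$, then $\Gamma_m\to\Gamma$ in law in $C^2$. The fields at two such points $t_0,t_0'$ are asymptotically independent if $|t_0-t_0'|/s\to\infty$.*

*Proof* A derivative of $q_z$ of order $n\ge1$ is bounded by $C(1+|x|)^ne^{-|\ell|/2}$. Use the coordinates $(\ell,x')$, where $x'$ is the projection of $x$ on $\theta^{*\perp}$. The Jacobian is of order $s$, so by (A1) each absolute moment of such a derivative is $O(s)$.

For $p\ge2$, Rosenthal's inequality bounds the $p$-th moment of any derivative of $G^j$ at a point by $C(1+(ms)^{1-p/2})$. Integration over the box and Sobolev's inequality give (a).

In the same coordinates, dominated convergence shows that the covariances of $\Gamma_m$ tend to those of (3). Lyapunov's condition holds because $ms\to\infty$, and (a) gives tightness.

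For two points, $r'=r+(t_0'-t_0)\cdot\xi/s$. Pass to a subsequence on which the direction of $t_0'-t_0$ converges. Then $|r'|\to\infty$ for almost every $(\ell,x')$, so the cross-covariances tend to zero. The joint limit is Gaussian, which proves (b). □

Let $R\to\infty$ with $R\le m^{1-\alpha}$. A *cell* is the image of $Q=[0,1)^d\times[1,2)$ under $z\mapsto v$, where

$$s=2^i/R\quad(i\ge0),\qquad t_0\in s\mathbb Z^d,$$

and $|t_0|$ and $s$ are below a small fixed constant. The cells tile the part of a neighbourhood of the optimum where $h\ge1/R$. Norms are taken on $Q'=[-1,2]^d\times[\frac12,3]$. To each cell we attach

$$\rho=\sqrt{ms^3},\qquad B=\sqrt{ms}\,(|t_0|+s),\qquad T=1+\|\Gamma_m\|_{C^2}.$$

**Lemma 3** *On an event $\mathcal E_m$ of probability tending to one, the following hold uniformly over the cells.*

*(a) In $C^2(Q')$,*

$$V(z)=\sqrt{ms}\,D^*\nabla\Psi(v)+\Gamma_m(z)+o(1+B).\tag{4}$$

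*(b) If a cell contains a stationary point, then $B\le CT$, $\|V\|_{C^2}\le CT$ and $|t_0|+s=o(1)$.*

*(c) Every point counted by $N^{\rm all}(R)$ lies in a cell.*

*Proof* Fix $0<\gamma<\min(\alpha/2,1/6)$. Put $M=P(yq,q,y)$ and $e=(P_m-P)(yq,q,y)$. Then $\Psi=\mathcal F(M)$ and $\Psi_m=\mathcal F(M+e)$ for a rational function $\mathcal F$ that is smooth on the relevant range.

Our rules are mixtures of half-spaces, so the Vapnik–Chervonenkis bound gives $\sup|e|=O_P(m^{-1/2})$. There are polynomially many cells. By Lemma 2(a) we may therefore assume that $\sup|e|\le m^{\gamma-1/2}$ and that $\|G^j\|_{C^2}\le m^\gamma$ on every cell.

The $z$-derivatives of $e$ of orders one to three are then $O(\min(s,m^{\gamma-1/2}))$, and those of $M$ are $O(s)$. Now

$$\nabla_z(\Psi_m-\Psi)=\mathcal F'(M)\nabla_ze+\big(\mathcal F'(M+e)-\mathcal F'(M)\big)\nabla_z(M+e).$$

The first two components of $D^*\mathcal F'(M)$ are $(1,-\tau)+O(|t_0|+s)$, and the third component of $e$ is constant in $z$. Multiplying by $D^*\sqrt{m/s}$ gives (4) with error $O\big((|t_0|+s)m^\gamma+\sqrt s\,m^\gamma\big)$.

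The first error term is $o(B)$ since $ms\ge m^\alpha$. The second is $O(m^{\gamma-1/6}(1+B))$, as one sees by separating $s\le m^{-1/3}$ from $s>m^{-1/3}$. This proves (a).

By (2), the first term of (4) has modulus at least $c_1B$ and $C^2$ norm at most $CB$. Together with $T\le Cm^\gamma$, this gives (b).

For (c), the counted points lie in $\{\Psi\ge c'\}$ for a slightly lower admissible $c'$. On any bounded set of $\lambda$, uniform convergence of $\nabla\tilde F_m$ excludes them. On the remaining region outside the cells, $h$ is small and $|\nabla\Psi|$ is bounded below. Cover that region by finitely many charts centred at other unit vectors. Lemma 2(a) did not use optimality of $a^*$, so the same calculation gives $\nabla(\Psi_m-\Psi)=o(1)$ there for $h\ge1/R$. □

*Proof of Proposition 2(i)* We may assume $R\to\infty$. By Lemmas 2(a) and 3(b), a given cell contains a stationary point on $\mathcal E_m$ with probability at most $CB^{-p}$, for any fixed $p$. Here $B=\rho(1+|t_0|/s)$. For $p>d$, summation over $t_0$ and then over $s$ gives $O\big((R^3/m)^{p/2}\big)$, which tends to zero. □

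## 6 Counting the weights

Convergence in law does not prevent rare cells from containing very many zeros. The next lemma does.

**Lemma 4** *There are events $\mathcal G_m\subset\mathcal E_m$, of probability tending to one, on which all zeros of $V$ in the cells are almost surely nondegenerate. If $Z$ is the number of zeros in a cell, the variables $Z1_{\mathcal G_m}$ are uniformly integrable over all cells and all large $m$. For every $p$,*

$$E[Z1_{\mathcal G_m}]\le C_p(1+B)^{-p}.\tag{5}$$

*Proof* We first prove that for all $z\in Q'$ and $\delta>0$,

$$E\big[T^p\,1_{\mathcal G_m}1\{|V(z)|<\delta\}\big]\le C_p\,\delta^{d+1}.\tag{6}$$

*Marked examples.* Since $f_0$ is positive somewhere on $\Pi$, the law $P$ can be written as a mixture in which an example is *marked* with probability $c_1s$. A marked example has $y=0$, and its coordinates $(r,x')$ have a fixed smooth density of compact support. We generate such marks for each cell on an enlarged probability space.

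Split the sample into two halves. Let $\mathcal G_m$ be the part of $\mathcal E_m$ on which, for each cell and each half, the number of marks is within a factor two of its mean. Its probability tends to one by Chernoff's bound, since $ms\ge m^\alpha$.

We have $T\le T_1+T_2$, where $T_i$ depends only on half $i$ and has bounded moments. It therefore suffices to bound the probability of $\mathcal G_m\cap\{|V(z)|<\delta\}$ conditionally on one half. Condition also on this cell's marks and on the unmarked examples. There remain $n\asymp ms$ independent marked examples.

Let $Y=(Y_0,Y')$ be the centred sum of their vectors $(q_z,\nabla_zq_z)$, divided by $\sqrt n$. The quantities $D_m$ and $\Psi_m$ depend on these examples only through $Y_0$. So (1) gives

$$V(z)=U(Y_0)-\chi(Y_0)\,Y'$$

with a scalar $\chi$ that is at least $c_1$ on $\mathcal E_m$. Thus (6) follows if $Y$ has a density bounded by $C/(1+Y_0^2)$.

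*The density.* One summand is a real-analytic function of $(r,x')$, depending smoothly on $(t_0,s,z)$ up to and including $s=0$. At $t_0=0$, $s=0$ it equals

$$\big(\sigma(\ell),\ \sigma'(\ell)\xi/k,\ -\ell\sigma'(\ell)/k\big).$$

No nontrivial linear combination of these components is constant. Indeed, letting $\ell\to\pm\infty$ removes both the constant and the coefficient of $\sigma$, and the values of $\xi$ span $\mathbb R^d$.

By analyticity and compactness, every unit linear combination has, at each point, some derivative of bounded positive order that is bounded away from zero. This persists for small $(t_0,s)$. Van der Corput's estimate (Stein 1993, Ch. VIII, §2, Proposition 5) says that a lower bound on a derivative of the phase gives power decay of an oscillatory integral, uniformly over phases bounded in the relevant $C^n$ norm. With a partition of unity, it gives $|\varphi(\zeta)|\le C|\zeta|^{-\nu}$ for the characteristic function of a centred summand, with uniform $C$ and $\nu>0$.

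By compactness, we also have $|\varphi(\zeta)|\le1-c_1|\zeta|^2$ near zero, and $|\varphi|$ is uniformly below 1 on annuli. Hence $|\varphi(\zeta)|\le(1+c_1|\zeta|^2)^{-\nu/2}$ everywhere. It follows that $\varphi(\zeta/\sqrt n)^n$ and its second derivative in $\zeta_0$ are bounded by

$$C(1+|\zeta|^2)\,(1+c_1|\zeta|^2/n)^{-\nu(n-2)/2}.$$

The integral of this bound stays bounded for large $n$. Fourier inversion gives the density estimate, and hence (6).

*From (6) to zeros.* Near a degenerate zero of a $C^2$ field, the set $\{|V|<\delta\}$ has volume at least of order $\delta^{d+1/2}$. By (6) and Fatou's lemma, this has probability zero on $\mathcal G_m$.

Let $\mathrm{vol}_\delta$ be the volume of the $\delta$-ball in $\mathbb R^{d+1}$. For small $\delta$, each nondegenerate zero in $Q$ contributes 1 to

$$\mathrm{vol}_\delta^{-1}\int_{Q'}|\det\nabla V|\,1\{|V|<\delta\}\,dz .$$

Fatou's lemma, (6) and Lemma 3(b) now give two bounds on $\mathcal G_m$:

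- The expected number of zeros with $|\det\nabla V|<\eta$ is at most $C\eta$.
- The expected number of zeros on the event $\{T\ge K\}$ is at most $C_pK^{-p}$.

By the inverse function theorem, the remaining zeros are separated by a distance depending only on $K$ and $\eta$, so their number is bounded. This proves uniform integrability. The second bound, with $K=\max(1,B/C)$, gives (5). □

*Proof of Proposition 2(ii)* Let $Z^\bullet$ count the zeros of the required kind in a cell.

*One cell.* Fix the layer $s=2^i/R$, so that $\rho\to0$, and suppose $\sqrt{ms}\,t_0\to\mu$. By (2), (4) and Lemma 2(b), $V$ converges in law in $C^2$ to $\Gamma-(H\mu,0)$.

Each $\Gamma(z)$ is a nondegenerate Gaussian vector, with density $p_z$. So the limit field almost surely has no degenerate zero and no zero on $\partial Q$, and the Kac–Rice formula applies (Azaïs and Wschebor 2009, Ch. 6). The count is continuous at such fields. By Lemma 4,

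$$E[Z^\bullet1_{\mathcal G_m}]\to\bar Z(\mu)=\int_Q E\big[\Delta^\bullet(z)\mid\Gamma(z)=(H\mu,0)\big]\,p_z(H\mu,0)\,dz ,$$

where $\Delta^{\rm all}=|\det\nabla\Gamma|$ and $\Delta^{\max}=\Delta^{\rm all}\,1\{\nabla\Gamma\prec0\}$.

*One layer.* The points $\sqrt{ms}\,t_0$ lie on the lattice $\rho\mathbb Z^d$. By (5) and dominated convergence, the mean of $\rho^d\sum_{t_0}Z^\bullet1_{\mathcal G_m}$ tends to $I=\int\bar Z(\mu)\,d\mu$.

Restrict the sum to $|\mu|\le K$ and truncate each count at $K$. By Lemma 4, the error in $L^1$ is arbitrarily small for large $K$. The variance of the truncated sum is a double integral of bounded covariances, which tend to zero for $\mu\ne\mu'$ by Lemma 2(b). Hence $\rho^d\sum_{t_0}Z^\bullet\to I$ in probability.

*All layers.* Layer $i$ has $\rho^{-d}=2^{-3di/2}(R^3/m)^{d/2}$, and by (5) its expected count on $\mathcal G_m$ is at most $C\rho^{-d}$. So the total over all cells, divided by $(R^3/m)^{d/2}$, tends to $I/(1-2^{-3d/2})$.

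By Lemma 3(b), these points have value above $c$ and norm $(1+o(1))/h$. Applying the result also to $R/(1+\eta)$ and letting $\eta\to0$ shows that $N^\bullet(R)$ has the same asymptotics.

*The constant.* Integrating over $\mu$ removes the conditioning on $\Gamma_u$ and gives a factor $1/\det H$. By (3), the law of $\Gamma$ is invariant under translation in $u$, and $\Gamma(k\,\cdot)$ has the law of $k^{-1/2}\Gamma$. So $\Delta^\bullet$ scales as $k^{-3(d+1)/2}$, and the density of $\Gamma_k$ at zero scales as $k^{1/2}$. Therefore

$$I=\frac{A^\bullet}{\det H}\int_1^2k^{-3d/2-1}dk=\frac{2A^\bullet}{3d\,\det H}\,(1-2^{-3d/2}).$$

*Positivity.* Let $\phi$ be odd, bounded and compactly supported. Replacing $W$ in (3) by $\phi(r)\,dr\,\omega(d\xi)$ gives a Cameron–Martin element, which lies in the support of $\Gamma$. It is

$$\Gamma^\phi=\nabla_z\int J(u\cdot\xi,k)\,\omega(d\xi),\qquad J(b,k)=\int\phi(r)\,\sigma\Big(\frac{r+b}k\Big)dr ,\tag{7}$$

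and $J$ is even in $b$.

At $(0,1)$, the derivatives $J_k$, $J_{bb}$ and $J_{kk}$ are the integrals of $\phi$ against $-r\sigma'$, $\sigma''$ and $r^2\sigma''+2r\sigma'$. These odd functions are linearly independent, because $\sigma''/\sigma'=-\tanh(r/2)$ is not rational. We can thus arrange $J_k=0$ and $J_{bb}=J_{kk}=-1$.

Then $\Gamma^\phi_k=0$ and $\nabla\Gamma^\phi\prec0$ at $(0,1)$. The conditional Gaussian law that defines $A^{\max}$ therefore charges the negative definite matrices, and $A^{\rm all}\ge A^{\max}>0$. □

## 7 Algorithm

The instance-wise algorithm of Dimitroff et al. takes one gradient step on the weighted likelihood and then updates the weights. For the averaged likelihood and a constant learning rate $\varepsilon$, it reads

$$\lambda_{n+1}=\lambda_n+\varepsilon\,\frac{D_m}{\beta\tilde F_m}\,\nabla\tilde F_m(\lambda_n).\tag{8}$$

By Proposition 1 it cannot converge to a global maximizer. We now show how close it gets.

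**Proposition 3** *Assume (A1) and (A2). Fix $\lambda_0$ with $\tilde F(\lambda_0)$ above an admissible level $c$, and fix a sufficiently small $\varepsilon>0$.*

*(i) The iterates satisfy*

$$\sup\tilde F_m-\lim_n\tilde F_m(\lambda_n)=O_P(m^{-2/3}),\qquad \limsup_n\Big(\frac1{\|\lambda_n\|}+\Big\|\frac{\lambda_n}{\|\lambda_n\|}-a^*\Big\|\Big)=O_P(m^{-1/3}).$$

*In particular, the half-spaces $\{\lambda_n\cdot\bar x>0\}$ eventually have population value $F^*-O_P(m^{-2/3})$.*

*(ii) With probability bounded away from zero for large $m$, the iterates converge to a stationary point of norm at most $2m^{1/3}$.*

The *idea of the proof* is that the iterates enter a tube around the ray through $a^*$ and move along it until the noise becomes comparable to the drift. For (ii) we exhibit noise that keeps the wall of the tube intact and closes its far end.

*Proof* With probability tending to one, the Hessian of $\tilde F_m$ is bounded by a constant, and $D_m/(\beta\tilde F_m)$ lies between two positive constants on $\{\tilde F_m\ge c\}$. For small $\varepsilon$ we thus have

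$$\tilde F_m(\lambda_{n+1})-\tilde F_m(\lambda_n)\ge\tfrac12\|\nabla\tilde F_m(\lambda_n)\|\,\|\lambda_{n+1}-\lambda_n\|\ge c_1\|\nabla\tilde F_m(\lambda_n)\|^2.\tag{9}$$

The same holds for the population iteration.

Write $\lambda_\perp=t/h$. The *tube* is the set $\{\lambda\cdot a^*>0,\ |\lambda_\perp|\le\delta\}$, with $\delta\le1$ fixed in Step 4. Put $g=F^*-\tilde F$ and $a=\lambda/\|\lambda\|$. On the level sets considered, Lemma 1 gives

$$g\asymp\|a-a^*\|^2+\|\lambda\|^{-2}.\tag{10}$$

*Step 1: entering the tube.* For the population iteration, (9) and the absence of stationary points give $\|\lambda_n\|\to\infty$. Suppose it eventually stays outside the tube of radius $\delta/2$. Then $\|a-a^*\|\ge\delta/(2\|\lambda\|)$ at all late iterates.

By (2), admissibility and evenness in $h$, the spherical gradient of $\Psi$ has size at least $c_1\|a-a^*\|$ at these iterates. Hence $\|\nabla\tilde F\|^2\ge c_1g/\|\lambda\|^2$. Evenness also gives $\partial_h\Psi=O(h)$, so both $|\lambda\cdot\nabla\tilde F|$ and $\|\nabla\tilde F\|^2$ are $O(\|\lambda\|^{-2})$. Therefore

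$$g_{n+1}\le g_n(1-c_1\|\lambda_n\|^{-2}),\qquad \|\lambda_{n+1}\|^2\le\|\lambda_n\|^2(1+C\|\lambda_n\|^{-4}).$$

The second inequality implies $\sum\|\lambda_n\|^{-2}=\infty$. Together they force $g_n\|\lambda_n\|^2\to0$, contradicting (10).

So the population iteration visits the narrower tube at arbitrarily small $h$. At any fixed time the sample iterate converges in probability to the population iterate. For each $h_0>0$, the sample iteration therefore enters the tube with $h<h_0$, with probability tending to one.

*Step 2: moving along the tube.* Put $X=(X_t,X_h)=D^*\nabla\Psi_m/h$. Up to a positive factor bounded above and below, a step of (8) changes $\lambda_\perp$ by $h^2X_t$ and changes $1/h$ by $-h^3(\lambda_\perp,1)\cdot X$. For sufficiently small $h$, no step crosses the wall of the tube provided that

$$|X|\le C\ \text{ in the tube},\qquad \lambda_\perp\cdot X_t\le-c_1\ \text{ for }\ \delta/2\le|\lambda_\perp|\le\delta.\tag{11}$$

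Each layer has a bounded number of cells meeting the tube, and $B\asymp\rho$ on them. By (2), (4) and Lemma 2(a),

$$X=-(H\lambda_\perp,\kappa)+O(h+T/\rho)+o(1),\qquad E\max_{h\ge h_1}T/\rho\le C(mh_1^3)^{-1/2},\tag{12}$$

where the maximum is over these cells.

Let $R\to\infty$ with $R=o(m^{1/3})$, and take $h_0$ small. With probability tending to one, both (11) and $(\lambda_\perp,1)\cdot X\le-\kappa/2$ hold for $1/R\le h\le h_0$. The iteration then reaches a point of the tube with $h<1/R$, where $g\le CR^{-2}$.

*Step 3: proof of (i).* Consider the functions $y^j(q_{a,0}-q^*)$ with $\|a-a^*\|\le\varrho$. They form a VC class whose envelope has second moment $O(\varrho)$. For such classes, Lemma 4.1 of Kim and Pollard (1990) gives, for every $\eta>0$,

$$\big|(P_m-P)[y^j(q_{a,0}-q^*)]\big|\le\eta\|a-a^*\|^2+O_P(m^{-2/3})$$

uniformly near $a^*$. The bound $\sup|e|=O_P(m^{-1/2})$ extends this to all $a\in\mathbb R^{d+1}$. Averaging over $a+hLe_0$ extends it to $q_{a,h}$, with an extra term $\eta h^2E[L^2]$.

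In the notation of Lemma 3, the change of $\Psi_m-\Psi$ from its value at the optimum is $O(|e-e^*|+|e^*|\,|M-M^*|)$, where stars denote values at $q^*$. Taking $\eta$ small and using (10), we get

$$\big|\tilde F_m(\lambda)-F_m(q^*)+g(\lambda)\big|\le\tfrac12g(\lambda)+O_P(m^{-2/3})$$

uniformly on $\{\tilde F_m\ge c\}$.

Combine this with Step 2 and monotonicity. At all late iterates, both $g$ and $\sup\tilde F_m-\tilde F_m$ are at most $CR^{-2}+O_P(m^{-2/3})$. This holds for every $R\to\infty$ with $R=o(m^{1/3})$, so both are $O_P(m^{-2/3})$. Now (10) gives (i).

*Step 4: noise that closes the tube.* In (7),

$$J_{bb}(0,k)=\frac2{k^2}\int_0^\infty\phi(r)\,\sigma''(r/k)\,dr,\qquad J_k(0,k)=-\frac2{k^2}\int_0^\infty\phi(r)\,r\,\sigma'(r/k)\,dr .$$

By linear independence, some $\phi_0$ makes both integrals negative at $k=1$. They stay negative on an interval $[k_0,k_1]$ with $2/3\le k_0<1<k_1$.

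Add $n^{-2}e^n$ to $\phi_0$ on $[n,n+1]$, and extend oddly. This lowers the first integral for every $k$, since $\sigma''<0$ on $(0,\infty)$. For $k\ge k_1$ it lowers it by at least $c_1n^{-2}e^{n-(n+1)/k_1}/k$, whereas $\phi_0$ contributes $O(1/k)$. For $k\le1$ it changes the second integral by $O(1/n)$.

Take $n$ large and multiply the resulting function by a large constant. Writing $|\omega|$ for the mass of $\omega$, we obtain $\phi$ with

$$J_{bb}(0,k)\le0\ \text{ for }k\ge k_0,\qquad |\omega|\,J_k(0,k)>\kappa k\ \text{ for }k_0\le k\le1 .$$

Set $X^\phi=\Gamma^\phi/k-(H\lambda_\perp,\kappa)$, where $\lambda_\perp=u/k$. Since $J_b(0,k)=0$ and $|J_{bbb}|\le Ck^{-3}$, we have for all $k\ge k_0$

$$\lambda_\perp\cdot X^\phi_t\le C|\lambda_\perp|^3-\lambda_\perp\cdot H\lambda_\perp .$$

Fix $\delta$ so small that $X^\phi$ satisfies (11), and that $(\lambda_\perp,1)\cdot X^\phi\ge c_1$ in the tube for $k_0\le k\le1$.

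*Step 5: proof of (ii).* By scaling, $\Gamma/k$ is a Gaussian element of the space of continuous functions vanishing at infinity on $\{k\ge k_0,\ |u|\le k\}$. Its support contains $\Gamma^\phi/k$. So with some probability $p_1>0$, the field $\Gamma/k-(H\lambda_\perp,\kappa)$ is uniformly close enough to $X^\phi$ to share the last two properties, with slightly weaker constants.

Take $t_0=0$ and $s=m^{-1/3}$, so that $X=V/k$. The proof of (4) applies to any fixed box. Hence $X$ converges in law to the field just described on $k_0\le k\le K$, for each $K$. For $k>K$ and $h\le h_0$ we use (12), with failure probability $O(K^{-3/2})+o(1)$.

For large $K$ and $m$, the following therefore hold in the tube with probability at least $p_1/2$:

- Condition (11) holds for $k_0m^{-1/3}\le h\le h_0$.
- Steps decrease $1/h$ when $k_0\le m^{1/3}h\le1$.
- Steps increase $1/h$ when $h_0/2\le h\le h_0$.

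Steps in $1/h$ have size $O(h^3)$, so they cannot jump either band. After Step 1 the iterates thus remain in a compact set where $\|\lambda\|\le2m^{1/3}$.

For a real-analytic objective, a bounded sequence converges if it satisfies the first inequality of (9) and moves only when the objective changes (Absil et al. 2005, Theorem 3.2). The limit is stationary by (9). □

## 8 Limits and merits of the adaptive weights

Proposition 3(i) supports the method. From a fixed starting point above an admissible level, with no restarts and no annealing schedule, it attains the cube-root accuracy familiar from global maximization over half-spaces.

Self-consistency, on the other hand, does not certify optimality. Above an admissible level the population has no self-consistent weights, and those of the sample belong to models whose norm grows with $m$. The outputs of such models tend to 0 or 1 away from the boundary, so they should not be read as class probabilities.

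The constant for local maxima can be very small. For $d=1$, the ratio $A^{\max}/A^{\rm all}$ depends on neither the population nor $\beta$. Given $\Gamma_k=0$, the two diagonal entries of $\nabla\Gamma$ have correlation about $-0.993$, and an approximate evaluation puts the ratio near $2\cdot10^{-7}$. No proof uses these numbers. They indicate that nearly all self-consistent weights are saddles, and that very large samples may be needed to observe the local maxima.

The results assume fixed dimension, smooth class densities, an intercept and no penalty. They do not count stationary points below the admissible levels or at norms comparable to $m$.

## 9 Conclusions and future work

Above any admissible level, self-consistent weights first occur at norm of order $m^{1/3}$. Their number then grows as $(R^3/m)^{d/2}$ with an explicit constant, and a positive fraction of them are local maxima. The adaptive algorithm loses at most $O_P(m^{-2/3})$ to them.

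We have proved that the algorithm converges with probability bounded away from zero, but not that this probability tends to one. Deciding that requires following a single ridge of the limiting field through infinitely many scales, and it remains open. Growing dimension and the multi-class model are also left for future work.

## References

Absil, P.-A., Mahony, R., & Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, *16*(2), 531–547.

Auer, P., Herbster, M., & Warmuth, M. K. (1996). Exponentially many local minima for single neurons. In: Advances in Neural Information Processing Systems 8.

Azaïs, J.-M., & Wschebor, M. (2009). *Level sets and extrema of random processes and fields*. Hoboken: Wiley.

Diakonikolas, I., Kontonis, V., Tzamos, C., & Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. In: COLT. arXiv:2002.05632.

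Dimitroff, G., Georgiev, G., Toloşi, L., & Popov, B. (2015). Efficient F measure maximization via weighted maximum likelihood. *Machine Learning*, *98*, 435–454.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica*, *60*(3), 505–531.

Jansche, M. (2005). Maximum expected F-measure training of logistic regression models. In: HLT/EMNLP, pp. 692–699.

Jun, S. J., Pinkse, J., & Wan, Y. (2009). Cube-root-n and faster convergence, Laplace estimators, and uniform inference. Working paper, Pennsylvania State University.

Kim, J., & Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, *18*(1), 191–219.

Konakov, V., & Mammen, E. (1997). The shape of kernel density estimates in higher dimensions. *Mathematical Methods of Statistics*, *6*(4), 440–464.

Mao, A., Mohri, M., & Zhong, Y. (2025). Principled algorithms for optimizing generalized metrics in binary classification. arXiv:2512.23133.

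Mei, S., Bai, Y., & Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, *46*(6A), 2747–2774.

Parambath, S. P., Usunier, N., & Grandvalet, Y. (2015). Theory of optimizing pseudolinear performance measures: Application to F-measure. arXiv:1505.00199.

Stein, E. M. (1993). *Harmonic analysis: Real-variable methods, orthogonality, and oscillatory integrals*. Princeton: Princeton University Press.
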